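\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\xh}{\hat{\vect{x}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}

\title{A Short Proof that Neural Networks Learn to Execute\\ Algorithmic Instructions Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide neural network trained on the local rules of an algorithm can apply many of these rules at once without error. Back de Luca, Giapitzakis, and Fountoulakis established this in the Neural Tangent Kernel (NTK) regime, by showing that the signs of the NTK predictor give the next state of the algorithm. Their proof expands the predictor in closed form and leaves the decisive inequalities to a computer algebra system. We prove the same theorem by hand in a few lines. The predictor is a weighted sum of the training labels, and adding up the equations that define the weights shows that their sum is at least one. The signs follow at once, and the only numerical fact needed is $\pi<2+\sqrt2$. The same equations bound the decision margin. From this we recover exact ensemble learning of binary permutations, addition, multiplication, and Subtract and Branch if Negative (SBN) instructions, with training sets of logarithmic size.
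\end{abstract}

\section{Introduction}

An algorithm that runs for many steps tolerates no error in any one of them, so approximate guarantees say little about whether a neural network can learn to run it. \citet{bgf} gave an exact guarantee. They split one step of an algorithm into local rules, called templates, encode the templates as orthonormal training inputs, and train a two-layer ReLU network of infinite width. Each training input activates one template, while a test input may activate many. Their main theorem (Theorem~5.1 there) states that the signs of the mean prediction nevertheless give the correct next state, under an assumption that limits the overlap between labels.

The mean prediction is a weighted sum of the labels, and the difficulty is to determine the signs of the weights. The original proof inverts the kernel matrix by the Sherman--Morrison formula, expands the weights as trigonometric expressions in two parameters, and establishes their signs with Mathematica. Further symbolic computations verify the assumption for addition, multiplication, and SBN. We show that the weights need not be computed. It is enough to look at their sum.

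\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the main theorem:} Section~\ref{sec:proof} gives the complete argument, under the original assumption and for all dimensions and test inputs. It starts from the formula for the kernel and uses no matrix inversion, computer algebra, or outside lemma.
\item \textbf{Exact learnability without symbolic checks:} The same equations reduce the assumption to a count of templates (Corollary~\ref{cor:margin}). For completeness we also derive the ensemble guarantee and all four applications (Section~\ref{sec:ensemble}). One construction serves the four tasks, and it lowers the ensemble size for $\ell$-bit arithmetic from $\OO(\ell^2)$ to $\OO(\ell)$.
\end{enumerate}

\section{Literature review}

The NTK was introduced by \citet{jacot}, and \citet{lee} derived the Gaussian law of a wide network trained by gradient descent. For ReLU networks the relevant kernels are built from the arc-cosine kernels of \citet{cho}. Our variance bound uses the comparison of \citet[Proposition~2]{he}, whose short proof we include.

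Simulation results show that recurrent networks and Transformers can carry out general computation when their weights are set by hand \citep{siegelmann,perez,giannou}. The closest work to ours is \citet{bgf}, where the weights are learned. We take from it the template framework, the encoding, the assumption, the reduction to two weights, and the use of ensembles. \citet{gnn} extend that work to graph neural networks. They restate the main theorem with attribution (their Theorem~D.5) and build on it. We know of no proof other than the original one. What is new here is the argument for the signs of the weights, together with its consequences. The arithmetic circuits in Appendix~\ref{app:constructions} are textbook designs; see \citet{harris} for background.

\section{Notation and preliminaries}

Vectors are written in boldface, $\vect1$ is the all-ones vector, and $[n]=\{1,\dots,n\}$.

\textbf{Model and kernels.} The network is $F(\vect x)=W^2\operatorname{ReLU}(W^1\vect x)$, with input dimension $k'$, output dimension $k$, no biases, and the NTK parametrization with standard Gaussian initialization. At infinite width its NNGP kernel and its NTK are the $k\times k$ identity matrix times the scalar kernels
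\[
\K(\vect x,\vect x')=\frac{\|\vect x\|\|\vect x'\|}{2\pi k'}\big((\pi-\theta)\cos\theta+\sin\theta\big),
\qquad
\Theta(\vect x,\vect x')=\K(\vect x,\vect x')+\frac{\vect x^\top\vect x'}{2\pi k'}(\pi-\theta),
\]
where $\theta$ is the angle between the arguments. Both vanish if an argument is $\vect0$. For unit vectors with inner product $t$ we have $\pi-\theta=\pi/2+\arcsin t$, and so
\begin{equation}\label{eq:kappa}
2\pi k'\,\Theta(\vect x,\vect x')=\kappa(t):=\pi t+2t\arcsin t+\sqrt{1-t^2},
\qquad \kappa(0)=1,\quad\kappa(1)=2\pi.
\end{equation}
Given training inputs $\X=(\vect q_j)$ with labels $(\vect y_j)$ and a positive definite Gram matrix $\Theta(\X,\X)$, the \emph{NTK predictor} is
\begin{equation}\label{eq:mu}
\mu(\xh)=\sum_j w_j\vect y_j,\qquad\text{where}\qquad \Theta(\X,\X)\,\vect w=\Theta(\X,\xh).
\end{equation}
The following result connects the predictor to training. We need it only in Section~\ref{sec:ensemble}.

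\begin{theorem}[\citealp{lee}, Corollary~1 and Theorem~2.2]\label{thm:lee}
Suppose that $\Theta(\X,\X)$ is positive definite and that the squared loss is minimized by gradient flow, or by gradient descent with a sufficiently small step. Let $\|\xh\|\le1$. As the width and then the training time tend to infinity, $F(\xh)_i$ converges in distribution to a Gaussian with mean $\mu(\xh)_i$ and variance
\[
\sigma^2(\xh)=\K(\xh,\xh)-2\vect w^\top\K(\X,\xh)+\vect w^\top\K(\X,\X)\vect w .
\]
\end{theorem}

\section{Algorithms as template matching}

The state of an algorithm is a vector $\vect z\in\{0,1\}^k$, divided into disjoint blocks of bounded size. A \emph{template} consists of a block, a configuration of that block, and a label in $\{0,1\}^k$. No two templates have the same block and configuration. A state \emph{matches} a template if it shows the given configuration on the given block. Number the templates $1,\dots,k'$, call their labels $\vect y_1,\dots,\vect y_{k'}$, and let $S\subseteq[k']$ index the templates matched by $\vect z$. One step of the algorithm is the bitwise OR
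\[
f(\vect z)=\bigvee_{j\in S}\vect y_j ,
\]
which is $\vect0$ if $S$ is empty. For example, to permute bits, make each bit a block with one template. Its configuration is $1$, and its label has a single $1$ at the destination of that bit.

\section{Exact learnability Part I: signs of the NTK predictor}

\subsection{Training and test inputs}\label{sec:inputs}

Let $\vect q_1,\dots,\vect q_{k'}$ be an orthonormal basis of $\RR^{k'}$. The training set consists of the pairs $(\vect q_j,\vect y_j)$. A state that matches the set $S$, of size $n$, is encoded as the test input
\[
\xh=\frac1{\sqrt n}\sum_{j\in S}\vect q_j ,
\]
with $\xh=\vect0$ if $n=0$. We write $f(\xh)$ for the next state. This includes the encoding of \citet{bgf}, who choose the basis block by block and sometimes add templates that are never matched.

\subsection{The sign theorem}\label{sec:proof}

Fix a test input with $n\ge1$, and put
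\[
t=1/\sqrt n,\qquad \alpha=2\pi-1,\qquad W=w_1+\dots+w_{k'} .
\]
By \eqref{eq:kappa}, $2\pi k'\,\Theta(\X,\X)=\alpha I+\vect1\vect1^\top$, which is positive definite. The inner product $\vect q_j^\top\xh$ is $t$ for $j\in S$ and $0$ otherwise. The linear system in \eqref{eq:mu} therefore reads
\begin{equation}\label{eq:system}
\alpha w_j+W=\begin{cases}\kappa(t)&\text{if } j\in S,\\ 1&\text{if } j\notin S.\end{cases}
\end{equation}
So the matched examples share one weight $w^1$, and the unmatched ones share the weight $w^0=(1-W)/\alpha$. If every example is matched, we define $w^0$ by this formula. Let $a_i$ and $u_i$ count the matched and the unmatched examples whose labels have bit $i$ set. Then
\begin{equation}\label{eq:bits}
\mu(\xh)_i=a_iw^1+u_iw^0,\qquad\text{and}\qquad f(\xh)_i=1\iff a_i\ge1 .
\end{equation}
\citet{bgf} call $u_i$ the number of unwanted correlations and make the following assumption.

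\begin{assumption}\label{ass}
For every test input $\xh$ and every $i$ with $f(\xh)_i=1$, we have $u_i<-w^1/w^0$. The ratio is read as $+\infty$ when $w^0=0$.
\end{assumption}

\begin{theorem}[Signs of the NTK predictor]\label{thm:main}
Let a template-matching algorithm be encoded as in Section~\ref{sec:inputs}. Then $w^0\le0<w^1$ for every nonzero test input. Under Assumption~\ref{ass}, for every test input $\xh$ and every $i\in[k]$,\footnote{The printed statement of Theorem~5.1 in \citet{bgf} interchanges ``set'' and ``not set''. This is a misprint, as one sees at a training input, where $\mu(\vect q_j)=\vect y_j$. Their proof and their rounding rule use the orientation given here.}
\[
\mu(\xh)_i>0\ \text{ if } f(\xh)_i=1,\qquad\qquad \mu(\xh)_i\le0\ \text{ if } f(\xh)_i=0 .
\]
\end{theorem}

\begin{proof}
If $n=0$, then $\mu(\xh)=f(\xh)=\vect0$. Let $n\ge1$. Adding the $k'$ equations \eqref{eq:system} gives
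\begin{equation}\label{eq:sum}
(k'+\alpha)\,W=k'+n\big(\kappa(t)-1\big).
\end{equation}
If $n=1$, then $n(\kappa(t)-1)=\alpha$. If $n\ge2$, we insert $\arcsin t\ge t$ and $\sqrt{1-t^2}\ge1-t^2$ into \eqref{eq:kappa} and obtain
\begin{equation}\label{eq:key}
n\big(\kappa(t)-1\big)\ \ge\ n(\pi t+t^2)\ =\ \pi\sqrt n+1\ \ge\ \pi\sqrt2+1\ >\ \alpha ,
\end{equation}
where the last step is equivalent to $\pi<2+\sqrt2$. In both cases $W\ge1$. Hence $w^0=(1-W)/\alpha\le0$. Since the weights have a positive sum, $w^1>0$.

Now apply \eqref{eq:bits}. If $f(\xh)_i=0$, then $\mu(\xh)_i=u_iw^0\le0$. If $f(\xh)_i=1$, then $\mu(\xh)_i\ge w^1+u_iw^0$, which is positive by Assumption~\ref{ass}.
\end{proof}

The proof treats each test input separately, so the assumption is needed only at the inputs to which the theorem is applied.

\subsection{The decision margin}

Let $\Delta$ be the largest number of labels that have a $1$ in a common position.

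\begin{corollary}\label{cor:margin}
If $f(\xh)_i=1$, then
\begin{equation}\label{eq:margin}
\mu(\xh)_i\ \ge\ w^1+u_iw^0\ \ge\ \frac1n+\Big(\frac{k'+\alpha}{n}-\Delta\Big)|w^0| .
\end{equation}
In particular, Assumption~\ref{ass} holds at every test input with $n\Delta\le k'+5$.
\end{corollary}

\begin{proof}
The two expressions $W=nw^1+(k'-n)w^0$ and $W=1-\alpha w^0$ give $nw^1=1+(k'+\alpha-n)|w^0|$. Since $a_i\ge1$, we have $u_i\le\Delta-1$, and \eqref{eq:margin} follows. For the last claim, note that $\alpha>5$.
\end{proof}

\begin{remark}
This count replaces the symbolic checks in Appendix~C of \citet{bgf}. The values of $(k',n,\Delta)$ reported there, with $n$ an upper bound, are $(4\ell,2\ell,2)$ for addition, $(21\ell,7\ell+1,3)$ for multiplication, and $(5C_1\ell^2,C_1\ell^2,5)$ for SBN, where $C_1$ is a constant. For permutations they are $(\ell,\ell,1)$. Each triple satisfies $n\Delta\le k'+5$.
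\end{remark}

\section{Exact learnability Part II: ensembles}\label{sec:ensemble}

We now pass from the mean to trained networks. Take $N$ independently initialized networks in the limit of Theorem~\ref{thm:lee}, average their outputs, and round a coordinate to $1$ exactly when its average is positive. Coordinates on which every label vanishes are always rounded to $0$. We call the resulting map the \emph{rounded ensemble}. Its analysis needs two estimates, proved in Appendix~\ref{app:estimates}.

\begin{lemma}\label{lem:estimates}
Every test input with $n\ge2$ satisfies $\sigma^2(\xh)\le1/k'$ and $|w^0|\ge\sqrt n/(200k')$.
\end{lemma}

\begin{theorem}\label{thm:ensemble}
Let $\Z$ be a set of test inputs, let $\delta\in(0,1)$, and put $L=8\cdot10^4\ln(k|\Z|/\delta)$. In each of the following cases, the rounded ensemble agrees with $f$ on all of $\Z$ with probability at least $1-\delta$:
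\begin{enumerate}
\item[(a)] every input in $\Z$ has $n\Delta\le k'+5$, and $N\ge k'L$;
\item[(b)] every input in $\Z$ has $n(\Delta+1)\le k'+5$ and $n\ge n_0\ge1$, and $N\ge(k'/n_0)L$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n\le1$ the input is $\vect0$ or a training input, so the variance is zero and the output is exact. Let $n\ge2$, and let $i$ be a position set by some label. If $f(\xh)_i=0$, then $u_i\ge1$ and $\mu(\xh)_i\le-|w^0|$. If $f(\xh)_i=1$, then \eqref{eq:margin} gives $\mu(\xh)_i\ge1/n\ge1/k'$ in case (a) and $\mu(\xh)_i\ge|w^0|$ in case (b). Put $n_0=1$ in case (a). By Lemma~\ref{lem:estimates}, $\mu(\xh)_i$ has the correct sign and absolute value at least $\gamma=\sqrt{n_0}/(200k')$.

The average is Gaussian with variance at most $1/(Nk')$. It is therefore rounded wrongly with probability at most $\exp(-Nk'\gamma^2/2)\le\delta/(k|\Z|)$. A union bound over inputs and positions finishes the proof.
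\end{proof}

Case (a) gives the ensemble size of \citet{bgf}. Case (b) gives a smaller one, and its hypothesis holds automatically for the encodings of Appendix~\ref{app:constructions}, where we prove the following.

\begin{corollary}\label{cor:tasks}
Each task below has a template encoding that satisfies Assumption~\ref{ass}. With probability at least $1-\delta$, iterating the rounded ensemble executes the task exactly on all inputs simultaneously, with these resources:
\begin{center}\normalfont
\begin{tabular}{llll}
\toprule
Task & Training examples & Iterations & Ensemble size\\
\midrule
Permutation of $\ell$ bits & $\OO(\ell)$ & $1$ & $\OO(\ell+\log(1/\delta))$\\
Addition of $\ell$-bit numbers & $\OO(\ell)$ & $\ell+1$ & $\OO(\ell+\log(1/\delta))$\\
Multiplication of $\ell$-bit numbers & $\OO(\ell)$ & $3\ell$ & $\OO(\ell+\log(1/\delta))$\\
SBN machine with $s$ bits of state & $\OO(s)$ & $\OO(h)$ per instruction & $\OO(s+\log(1/\delta))$\\
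\bottomrule
\end{tabular}
\end{center}
Here $s$ counts the bits of the program, the memory, and the program counter, and $h$ is the word length plus the lengths of a memory address and an instruction address.
\end{corollary}

In every row, the size of the training set is logarithmic in the number of possible inputs.

\section{Limitations and future work}

Our results keep the setting of \citet{bgf}: infinite width, orthonormal training inputs, explicit templates, and bounded memory. The encodings in Appendix~\ref{app:constructions} are chosen for brevity and have larger constant factors than the original ones. We prove only the one-sided estimates that the ensemble guarantee needs, and not the two-sided asymptotic orders listed in Lemma~6.1 of that paper.

The proof also indicates what to check for other architectures. For any dot-product kernel with $\kappa(1)>\kappa(0)>0$, the same summation shows that $w^0\le0$ if and only if $n(\kappa(1/\sqrt n)-\kappa(0))\ge\kappa(1)-\kappa(0)$. It would be interesting to determine which depths and activations satisfy this inequality, and how much correlation between training inputs the argument can tolerate.

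\appendix

\section{Constructions for the four tasks}\label{app:constructions}

A \emph{synchronous circuit} consists of $g$ bits that are updated simultaneously. Bit $v$ is replaced by a Boolean function $\phi_v$ of a fixed list of $r$ bits. Arguments may be repeated or ignored, and we always include $v$ in its own list. We require that no $\phi_v$ be identically $1$.

\begin{lemma}\label{lem:circuit}
Every synchronous circuit has a template encoding with $k=rg$, $k'=2^rg$, and $\Delta\le2^r-1$, in which every state of the circuit matches exactly $n=g$ templates.
\end{lemma}

\begin{proof}
Give bit $v$ a block that holds copies of its $r$ arguments, and create one template for each of the $2^r$ configurations $\vect c$ of that block. If $\phi_v(\vect c)=1$, the label marks all positions, in any block, that hold a copy of $v$. Otherwise the label is $\vect0$. Each block matches exactly one template, and one application of $f$ writes the new value of $v$ into all its copies. A position holding a copy of $v$ is set only by templates of block $v$, and by at most $2^r-1$ of them.
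\end{proof}

For this encoding $n(\Delta+1)\le k'$, so Assumption~\ref{ass} holds by Corollary~\ref{cor:margin}. Apply Theorem~\ref{thm:ensemble}(b) with $n_0=g$ and with $\Z$ the encodings of all $2^g$ circuit states. For constant $r$, an ensemble of size $\OO(g+\log(1/\delta))$ is then correct on every state, and hence along every execution, with probability at least $1-\delta$. To prove Corollary~\ref{cor:tasks}, it remains to give circuits with $r\le5$ and $g=\OO(\ell)$, or $g=\OO(s)$ for SBN. Below, $\oplus$, $\wedge$, and the majority function $\operatorname{maj}$ act bitwise.

\subsection{Binary permutation}
Each of the $\ell$ bits copies the bit that the permutation sends to its position. This takes one step.

\subsection{Binary addition}
Place the summands in registers $\mathtt p,\mathtt q$ of $\ell+1$ bits, and iterate
\[
(\mathtt p,\mathtt q)\leftarrow\big(\mathtt p\oplus\mathtt q,\ 2(\mathtt p\wedge\mathtt q)\big)\pmod{2^{\ell+1}} .
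\]
This preserves $\mathtt p+\mathtt q$ modulo $2^{\ell+1}$, and after $j$ steps $2^j$ divides $\mathtt q$. After $\ell+1$ steps, $\mathtt q=0$ and $\mathtt p$ is the sum.

\subsection{Binary multiplication}
We use carry-save multiplication with four registers of $2\ell$ bits. Initially $\mathtt x,\mathtt y$ hold the factors and $\mathtt p=\mathtt q=0$. Write $\mathtt d=\mathtt y_0\mathtt x$, where $\mathtt y_0$ is the lowest bit of $\mathtt y$, and iterate
\[
(\mathtt x,\mathtt y,\mathtt p,\mathtt q)\leftarrow
\big(2\mathtt x,\ \lfloor\mathtt y/2\rfloor,\ \mathtt p\oplus\mathtt q\oplus\mathtt d,\ 2\operatorname{maj}(\mathtt p,\mathtt q,\mathtt d)\big)\pmod{2^{2\ell}} .
\]
Each new bit depends on at most four old bits. The identities $\mathtt{xy}=2\mathtt x\lfloor\mathtt y/2\rfloor+\mathtt d$ and $\mathtt p+\mathtt q+\mathtt d=(\mathtt p\oplus\mathtt q\oplus\mathtt d)+2\operatorname{maj}(\mathtt p,\mathtt q,\mathtt d)$ show that $\mathtt{xy}+\mathtt p+\mathtt q$ is preserved modulo $2^{2\ell}$. After $\ell$ steps $\mathtt y=0$, and from then on $(\mathtt p,\mathtt q)$ follows the addition rule. After $2\ell$ further steps, $\mathtt q=0$ and $\mathtt p$ is the product.

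\subsection{SBN instructions}
The instruction $(a,b,c)$ replaces the memory word $M[b]$ by $M[b]-M[a]$ in two's complement. It then jumps to instruction $c$ if the result is negative, and to the next instruction otherwise \citep{gilreath}. We may round the numbers of words and instructions up to powers of two, which changes $s$ by at most a constant factor.

The next machine configuration is computed by an acyclic circuit of AND, OR, and NOT gates of fan-in at most two. One multiplexer tree fetches the current instruction, and two more read $M[a]$ and $M[b]$. A ripple-carry subtractor forms the difference. A decoder for $b$ and one two-way multiplexer per memory bit write it back. An incrementer and a multiplexer controlled by the sign bit update the program counter. This circuit has size $\OO(s)$ and depth $D=\OO(h)$.

To make it synchronous, take the $s$ machine bits, one bit per gate, and a ring of clock bits $\mathtt c_0,\dots,\mathtt c_D$ around which a single $1$ travels, starting at $\mathtt c_0$. Each gate bit applies its gate at every step. Each machine bit loads its output of the acyclic circuit when $\mathtt c_D=1$, and otherwise keeps its value. The machine bits are thus constant at times $0,\dots,D$. By induction on $d$, a gate of depth $d$ is correct at times $d,\dots,D$, whatever its initial value. At time $D+1$ the machine bits therefore hold the next configuration, and the clock is back at its start. Here $r=3$ and $g=\OO(s)$, which completes the proof of Corollary~\ref{cor:tasks}.

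\section{Proof of the variance and interference estimates}\label{app:estimates}

\begin{proof}[Proof of Lemma~\ref{lem:estimates}]
For a symmetric kernel $H$, put
\[
Q(H)=H(\xh,\xh)-2\vect w^\top H(\X,\xh)+\vect w^\top H(\X,\X)\vect w .
\]
This is linear in $H$, and nonnegative when $H$ is positive semidefinite. For a standard Gaussian vector $\vect\xi$, the probability that $\vect\xi^\top\vect x$ and $\vect\xi^\top\vect x'$ are both positive is $(\pi-\theta)/(2\pi)$. Hence
\[
(\Theta-\K)(\vect x,\vect x')=\frac1{k'}\,\mathbb E\Big[\big(\mathbf 1_{\{\vect\xi^\top\vect x>0\}}\vect x\big)^\top\big(\mathbf 1_{\{\vect\xi^\top\vect x'>0\}}\vect x'\big)\Big]
\]
is positive semidefinite. As in \citet{he}, we conclude from this and \eqref{eq:mu} that
\[
\sigma^2(\xh)=Q(\K)\le Q(\Theta)=\Theta(\xh,\xh)-\vect w^\top\Theta(\X,\X)\vect w\le\frac1{k'} .
\]
For the second bound, \eqref{eq:sum} and \eqref{eq:key} give
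\[
|w^0|=\frac{W-1}{\alpha}\ge\frac{\pi\sqrt n-2(\pi-1)}{\alpha(k'+\alpha)} .
\]
Since $n\ge2$, the numerator is at least $\big(\pi-\sqrt2(\pi-1)\big)\sqrt n\ge\sqrt n/10$. Since $k'\ge2$, the denominator is at most $\alpha(1+\alpha/2)k'\le20k'$.
\end{proof}

\end{document}
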